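\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lind}{\mathcal L_{\mathrm{ind}}}
\newcommand{\Ldep}{\mathcal L_{\mathrm{dep}}}

\begin{document}
\title{Mosaics of Designs with Semantic Security for Seed-Dependent Messages on Quantum Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
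We study modular codes for classical-quantum wiretap channels whose security function comes from a mosaic of designs with $v$ points, block size $k$ and $a=v/k$ messages. Boche, Cai and Wiese bounded the leakage by a collision quantity $\ln C$, provided the message is independent of the public seed. We remove this proviso for two classes of mosaics. For every eavesdropper channel with finite-dimensional output, the leakage is at most $(\sqrt\Lambda+\Gamma/\sqrt k)^2$ even if the message distribution is chosen after the seed. Here $\Lambda\le\ln C$, and $\Gamma$ does not depend on the channel. Mosaics of balanced incomplete block designs which split into transversal designs of strength at least $2\ln a+8$ give $\Gamma=O(\ln a)$, and they are explicit when $a$ and $k$ are powers of one prime. For $k\ge\ln a\ge20$, no security function with block size $k$ has a smaller order of $\Gamma$. Hashing with a uniformly random surjective binary matrix gives $\Gamma=v^{o(1)}$. Some restriction on the mosaic is necessary: the affine plane of order $2^\ell$ can leak a constant amount for every seed while $\ln C\le1/k$.
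\end{abstract}

\tableofcontents

\section{Introduction}

We consider the transmission of a classical message past an eavesdropper who holds a quantum system. The wiretap channel goes back to Wyner \cite{Wyn}, and its classical-quantum secrecy capacity was found in \cite{CWY,Dev}. Semantic security \cite{BTV} asks that the eavesdropper learn almost nothing whatever the distribution of the message.

A modular code obtains this property from an ordinary public code with message set $\X$ and a security function $f:\mathcal S\times\X\to\A$. A public seed $s$ is drawn uniformly from $\mathcal S$. To transmit $\alpha\in\A$, the sender feeds the public code with a random solution $x$ of $f(s,x)=\alpha$. The eavesdropper then holds a state $Z_s(\alpha)$. Wiese and Boche \cite{WB} took $f$ from a mosaic of combinatorial designs \cite{GGP}, and Boche, Cai and Wiese \cite[Theorem 3.2]{BCW} carried this over to quantum eavesdroppers. For mosaics of balanced incomplete block designs (BIBDs) and of group divisible designs (GDDs) they proved
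\begin{equation}\label{eq:old}
\Lind:=\max_A\ \E_s\,\chi(A;Z_s)\le\ln C .
\end{equation}
The maximum is over all message distributions, $\chi$ is the Holevo quantity, and $C$ is built from R\'enyi $2$-relative entropies.

In \eqref{eq:old} the message distribution is fixed before the seed is drawn. But the seed is public and is meant to be reused, so later messages may depend on it. Also, a device with one built-in seed $s$ has leakage $\max_A\chi(A;Z_s)$. The quantity relevant to both situations is
\begin{equation}\label{eq:new}
\Ldep:=\E_s\,\max_A\ \chi(A;Z_s)\ \ge\ \Lind .
\end{equation}
The design axioms alone do not control it. In Example \ref{ex:plane}, a mosaic from \cite{BCW} and a one-bit eavesdropper give $\ln C\le1/k$ and $\Ldep=\ln\frac54$.

In this work we show that for suitable mosaics the maximum can be moved inside the average at almost no cost. Let $k$ be the block size, $a=|\A|$ and $v=|\X|=ak$. Theorem \ref{thm:main} states that for every eavesdropper channel
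\begin{equation}\label{eq:intro}
\sqrt{\Ldep}\ \le\ \sqrt\Lambda+\frac{\Gamma}{\sqrt k},\qquad\text{where }\Lambda\le\ln C,
\end{equation}
in the following two cases.
\begin{itemize}
\item For mosaics of BIBDs which split into transversal designs of strength at least $2\ln a+8$, one can take $\Gamma=O(\ln a)$. Such mosaics exist for all $a,k\ge2$. If $a$ and $k$ are powers of one prime, there is an explicit one with $O(\ln a\ln v)$ seed bits.
\item For the mosaic of affine subspaces of $\F_2^n$, which amounts to hashing with a random surjective binary matrix, one can take $\Gamma=2^{O(\sqrt{n\ln n})}=v^{o(1)}$.
\end{itemize}
For these mosaics, \eqref{eq:old} therefore holds with $\Ldep$ in place of $\Lind$, up to a factor $1+o(1)$, as soon as $k\ln C\gg\Gamma^2$. The coefficient of $\sqrt\Lambda$ in \eqref{eq:intro} cannot be lowered. For $k\ge\ln a\ge20$, every security function with block size $k$ needs $\Gamma\ge\frac1{18}\ln a$ (Theorem \ref{thm:lower}). As an application, almost every binary matrix turns a given constant composition code with $2^n$ codewords into a seedless semantically secure code for a memoryless eavesdropper, provided the rate spent on randomization exceeds the eavesdropper's Holevo quantity (Corollary \ref{cor:rate}).

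The quantity $\Lambda$ comes from an argument of Hayashi \cite{Hay}, and the bound $\Lind\le\Lambda$ is an adaptation of his argument. Cheng, Gao, Hirche, Huang and Liu \cite{CGHHL} gave dimension-free R\'enyi estimates for quantities of this type, whose constants were optimized by Gour \cite{Gour}. For the trace distance, Regula and Cheng \cite{RC} obtained tight one-shot bounds for universal hashing. These results concern a fixed or an average message, and the modular codes of \cite{HM,BCDFW} assume a message independent of the seed. Passing from such bounds to all messages by a union bound costs a factor $a$. Expurgation (cf.\ \cite{BCDFW}) avoids this factor, but discards a set of messages which depends on the eavesdropper's channel. The concentration results of \cite{Cuff,FBNS,Sen} handle all messages at once, for randomly drawn codebooks and not for a hash function placed in front of a given code.

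Without an eavesdropper's observation, all fibres of a random linear map were controlled simultaneously by Dhar and Dvir \cite{DD} and by Jaber, Kumar and Zuckerman \cite{JKZ}; see \cite{DLM,Lund} for recent progress. Those are bounds for linear statistics of a fibre. To keep the coefficient $1$ in \eqref{eq:intro} we need quadratic statistics. We first bound the quantum relative entropy by a scalar quadratic form which has mean exactly $\Lambda$ (Lemma \ref{lem:major}). For transversal designs we then apply a moment inequality of Gin\'e, Lata\l a and Zinn \cite{GLZ}. Combining limited independence with quadratic moment bounds in this way has a precedent in work of Liu \cite{Liu}. Affine subspaces have too little independence for this, and we prove instead a maximal inequality for quadratic forms over all translates of a random subspace (Proposition \ref{prop:quad}). To our knowledge, \eqref{eq:intro} is new even for classical eavesdroppers.

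\section{Basic Notation and Definitions}

\subsection{Communication Scenario}

Logarithms are natural, Hilbert spaces are finite-dimensional, and constants in $O(\cdot)$ are absolute unless stated otherwise. For functions on $\X$ or $\X^2$, means and the norms $\|\cdot\|_p$ refer to the uniform distribution.

A classical-quantum channel $V$ assigns a density operator $V(x)$ to each $x\in\X$. As in \cite{BCW}, we let $V$ include the encoder of the public code, so $V$ is an arbitrary channel from the public messages to the eavesdropper. We put $\sigma=\frac1v\sum_xV(x)$ and restrict to the support of $\sigma$, so that $\sigma>0$.

We write $D(\omega\|\sigma)=\tr\omega(\ln\omega-\ln\sigma)$ and $D_2(\omega\|\sigma)=\ln\tr\omega^2\sigma^{-1}$. For $\beta>1$, the sandwiched R\'enyi divergence is
\[
\widetilde D_\beta(\omega\|\sigma)=\tfrac1{\beta-1}\ln\tr\bigl(\sigma^{\frac{1-\beta}{2\beta}}\omega\,\sigma^{\frac{1-\beta}{2\beta}}\bigr)^\beta .
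\]
For a message $A$ with distribution $P_A$ and states $Z(\alpha)$, the Holevo quantity satisfies
\begin{equation}\label{eq:radius}
\chi(A;Z)=\min_\omega\sum_\alpha P_A(\alpha)D(Z(\alpha)\|\omega)\le\sum_\alpha P_A(\alpha)D(Z(\alpha)\|\sigma).
\end{equation}

For $Y>0$, let $\T_Y(X)=\int_0^\infty(Y+t)^{-1}X(Y+t)^{-1}dt$ be the derivative of the logarithm at $Y$. This map preserves positivity, is self-adjoint for the trace inner product, and satisfies $\T_Y(Y)=I$ and $\T_{cY}=\T_Y/c$. Since the logarithm is operator concave,
\begin{equation}\label{eq:tangent}
\ln X\le\ln Y+\T_Y(X)-I\qquad(X,Y>0).
\end{equation}
When $\ln X$ is traced against an operator supported in the support of $X\ge0$, we use this inequality and operator concavity also for singular $X$. This is justified by passing to $X+\epsilon I$ and letting $\epsilon\to0$.

\subsection{Mosaics of Combinatorial Designs}

Throughout, $a,k\ge2$ and $v=ak$. A \emph{security function with block size $k$} is a map $f:\mathcal S\times\X\to\A$ all of whose blocks
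\[
B_{s,\alpha}=\{x:f(s,x)=\alpha\}
\]
have $k$ elements. It is the functional form of a \emph{mosaic of GDDs} if $\X$ is partitioned into $m$ classes of size $u$ and, for every $\alpha$, the number $\lambda_{xy}$ of seeds $s$ with $x,y\in B_{s,\alpha}$ is as follows. It is $r$ if $x=y$, it is $\lambda_1$ for distinct points of one class, and it is $\lambda_2$ for points of different classes. If $\lambda_1=\lambda_2$, we have a \emph{mosaic of BIBDs}.

\begin{definition}
A mosaic has \emph{transversal strength} $t$ if $\mathcal S=\mathcal S_1\times\mathcal S_2$ and every $s_1\in\mathcal S_1$ determines a partition of $\X$ into $k$ sets $\X_1,\dots,\X_k$ of size $a$ with the following property. For every $\alpha$ and every $s_2$, the block $B_{(s_1,s_2),\alpha}$ contains exactly one point $X_i$ of each $\X_i$. For uniform $s_2$, each $X_i$ is uniform on $\X_i$, and any $t$ or fewer of the $X_i$ are independent.
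\end{definition}

For all $a$ and $k$ there is a mosaic of BIBDs which has every transversal strength: let $s_1$ range over all such partitions, and $s_2$ over all tuples of bijections $\X_i\to\A$. The next example is explicit.

\begin{example}[Polynomial mosaic]\label{ex:poly}
Let $\X=\F_{q^n}=\mathcal V\oplus\A$, where $\mathcal V$ and $\A$ are $\F_q$-subspaces of sizes $k$ and $a$, with projections $\pi_{\mathcal V}$ and $\pi_\A$. Let $t\ge2$. A seed consists of $s_1\in\F_{q^n}\setminus\{0\}$ and a polynomial $s_2$ over $\F_{q^n}$ of degree less than $t$. Put
\[
f(s,x)=\pi_\A\bigl(s_1x+s_2(\pi_{\mathcal V}(s_1x))\bigr).
\]
Then $B_{s,\alpha}=\{s_1^{-1}(w+\alpha-\pi_\A(s_2(w))):w\in\mathcal V\}$, so a block is sampled by choosing $w$. The values of a uniform polynomial are $t$-wise independent. Hence the sets $s_1^{-1}(w+\A)$ show that the transversal strength is $t$. Two distinct points lie in different such sets with probability $(v-a)/(v-1)$, and then both lie in $B_{s,\alpha}$ with probability $a^{-2}$. So this is a mosaic of BIBDs, with fewer than $v^{t+1}$ seeds. Restricting $s_2$ to constants gives the function of Hayashi and Matsumoto \cite{HM} which is discussed in \cite[Section 4]{BCW}.
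\end{example}

\begin{example}[Affine mosaic]\label{ex:aff}
Let $\X=\F_2^n$, $\A=\F_2^{n-\ell}$ and $k=2^\ell$ with $1\le\ell<n$. A seed consists of a surjective linear map $M:\X\to\A$ and a vector $b\in\A$, and $f(s,x)=Mx+b$. For each $\alpha$, the block $B_{s,\alpha}$ is a uniformly random affine subspace of dimension $\ell$. So this is a mosaic of BIBDs.
\end{example}

\subsection{Modular Codes}

The modular code with seed $s$ sends $\alpha$ by choosing $x$ uniformly from $B_{s,\alpha}$. The receiver decodes $x$ and applies $f(s,\cdot)$, so for every seed the maximal error probability is at most that of the public code. The eavesdropper holds
\[
Z_s(\alpha)=\frac1k\sum_{x\in B_{s,\alpha}}V(x).
\]
The leakages $\Lind$ and $\Ldep$ are defined by \eqref{eq:old} and \eqref{eq:new}, with $s$ uniform on $\mathcal S$.

\section{Main Results}

\subsection{Semantic Security by Mosaics of Designs}

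\begin{definition}\label{def:Lambda}
For a mosaic of GDDs, let $Y_x=\frac1{kr}\sum_y\lambda_{xy}V(y)$. This is the conditional mean of $Z_s(\alpha)$ given $x\in B_{s,\alpha}$. We set
\[
\Lambda=\frac1v\sum_x\tr V(x)(\ln Y_x-\ln\sigma),\qquad C=\E_s\tr Z_s(\alpha)^2\sigma^{-1}.
\]
\end{definition}

Expanding the square shows that $C$ is the constant of \cite{BCW}. With $\sigma_i$ the mean of $V$ on the $i$-th class,\footnote{The factor $1/v$ in the first term is missing in \cite[Definition 3.1]{BCW}, but present in the corollary for BIBDs there. Including it only decreases $C$.}
\[
C=\frac{r-\lambda_1}{kr}\,\frac1v\sum_xe^{D_2(V(x)\|\sigma)}+\frac{u(\lambda_1-\lambda_2)}{kr}\,\frac1m\sum_ie^{D_2(\sigma_i\|\sigma)}+\frac{v\lambda_2}{kr}.
\]
For BIBDs we have
\begin{equation}\label{eq:theta}
Y_x=(1-\theta)\sigma+\theta V(x),\qquad\theta=\frac{v-k}{k(v-1)}\in\Bigl[\frac1{2k},\frac1k\Bigr].
\end{equation}
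In this case $\Lambda$ depends only on $V$ and $k$, and $C=1-\theta+\frac\theta v\sum_xe^{D_2(V(x)\|\sigma)}$.

We first recover \eqref{eq:old} in a sharper form, following the argument of \cite{Hay} (see also \cite[Section 3.1]{CGHHL}).

\begin{proposition}\label{prop:ind}
For every mosaic of GDDs and every $V$, we have $\Lind\le\Lambda\le\ln C$.
\end{proposition}

\begin{proof}
Fix $\alpha$ and write $Z=Z_s(\alpha)$. A uniform point of $B_{s,\alpha}$ is uniform on $\X$. By operator concavity,
\[
\E_sD(Z\|\sigma)=\frac1v\sum_x\tr V(x)\bigl(\E[\ln Z\mid x\in B_{s,\alpha}]-\ln\sigma\bigr)\le\Lambda .
\]
With \eqref{eq:radius} this gives the first inequality. Next, \eqref{eq:tangent} with $Y=C\sigma$ gives
\[
\Lambda\le\ln C-1+\frac1{Cv}\sum_x\tr V(x)\T_\sigma(Y_x)=\ln C-1+\frac1C\,\E_s\tr Z\,\T_\sigma(Z).
\]
In an eigenbasis of $\sigma$ with eigenvalues $\mu_i$, the map $\T_\sigma$ multiplies the entry $(i,j)$ by $\int_0^\infty\frac{dt}{(\mu_i+t)(\mu_j+t)}\le\frac12(\mu_i^{-1}+\mu_j^{-1})$. Hence $\tr Z\,\T_\sigma(Z)\le\tr Z^2\sigma^{-1}$, and so $\Lambda\le\ln C$.
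\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every classical-quantum channel $V$,
\[
\Ldep\ \le\ \E_s\max_{\alpha\in\A}D(Z_s(\alpha)\|\sigma)\ \le\ \Bigl(\sqrt\Lambda+\frac\Gamma{\sqrt k}\Bigr)^2
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] $f$ is the functional form of a mosaic of BIBDs of transversal strength $2p$, where $p\ge4$ is even, and $\Gamma=c\,a^{1/p}(p+\ln a)$.
\item[(b)] $f$ is the functional form of the affine mosaic on $\F_2^n$, and $\Gamma=2^{c\sqrt{n\ln n}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
If the transversal strength is at least $2\ln a+8$, we may take for $p$ the least even integer not below $\max(4,\ln a)$, and (a) gives $\Gamma=O(\ln a)$. In both cases, for every $\epsilon>0$,
\[
\Ldep\le(1+\epsilon)\Lambda+\Bigl(1+\frac1\epsilon\Bigr)\frac{\Gamma^2}k\le(1+\epsilon)\ln C+\Bigl(1+\frac1\epsilon\Bigr)\frac{\Gamma^2}k .
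\]
\end{remark}

The first inequality of the theorem is \eqref{eq:radius}. The second is proved in the next three subsections.

\subsection{A Quadratic Majorant}

The following lemma is the only place in the proof where operators occur. Let $\tau=\theta/(1-\theta)$ and $L=\ln(2a)$. By \eqref{eq:theta}, $\frac1{2k}\le\tau\le\frac2k\le1$.

\begin{lemma}\label{lem:major}
Let $\Lambda$ be given by Definition \ref{def:Lambda} and \eqref{eq:theta}. There are a function $g:\X\to[0,L]$ with mean $\bar g\le\Lambda+2/k$, a symmetric kernel $K:\X^2\to[0,2k]$ and a number $c_0$ such that the following holds. For sets $B\subset\X$ of size $k$ put
\[
F(B)=\frac1k\sum_{x\in B}g(x)+\frac{1+\tau}{k^2}\sum_{x,y\in B}K(x,y)-c_0 .
\]
\begin{enumerate}
\item[(i)] $D\bigl(\frac1k\sum_{x\in B}V(x)\,\|\,\sigma\bigr)\le F(B)$ for every such $B$.
\item[(ii)] The mean of $F$ over the blocks of any BIBD with block size $k$ is $\Lambda$.
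\item[(iii)] The row means $\rho(x)=\E_yK(x,y)$ satisfy $0\le\rho\le1$ and $\|1-\rho\|_1\le\bar g$.
\item[(iv)] $K(x,y)\le k(g(x)+g(y))$ for all $x,y$, and $\|K\|_2^2\le2k\bar g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_x=\sigma+\tau V(x)=(1+\tau)Y_x$, and put
\[
G_x=\ln S_x-\ln\sigma,\qquad T_x=\T_{S_x}(V(x)),\qquad g(x)=\tr V(x)G_x .
\]
Define $H(x,y)=\tr V(y)T_x$, $K(x,y)=\frac12(H(x,y)+H(y,x))$ and $c_0=1+\ln(1+\tau)$.

Since $V(x)\le v\sigma$ and $1-\theta+\theta v=a$, we have $\sigma\le S_x\le(1+\tau)a\sigma$. Thus $0\le G_x\le LI$ and $0\le g\le L$. Moreover $\bar g=\Lambda+\ln(1+\tau)\le\Lambda+2/k$. From $0\le\tau V(x)\le S_x$ we get $0\le\tau T_x\le I$, so $0\le K\le1/\tau\le2k$.

Let $Z=\frac1k\sum_{y\in B}V(y)$. Then $D(Z\|\sigma)=\frac1k\sum_{x\in B}\tr V(x)(\ln Z-\ln\sigma)$. We apply \eqref{eq:tangent} to each summand with its own base point $Y_x$:
\[
D(Z\|\sigma)\le\frac1k\sum_{x\in B}\Bigl(\tr V(x)(\ln Y_x-\ln\sigma)+\tr V(x)\T_{Y_x}(Z)-1\Bigr).
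\]
As $\tr V(x)\T_{Y_x}(Z)=\frac{1+\tau}k\sum_{y\in B}H(x,y)$, the right-hand side equals $F(B)$. This proves (i). In a BIBD, the conditional mean of $Z$ given $x\in B$ is $Y_x$, and $\tr V(x)\T_{Y_x}(Y_x)=1$. This proves (ii).

Applying \eqref{eq:tangent} to the pairs $(X,Y)=(\sigma,S_x)$ and $(S_x,\sigma)$ gives
\begin{equation}\label{eq:sandwich}
\tau T_x\le G_x\le\tau\T_\sigma(V(x)).
\end{equation}
Hence $\E_xT_x\le\T_\sigma(\sigma)=I$, and so $\E_xH(x,y)\le1$. Also $\tr S_xT_x=1$, so
\[
\E_yH(x,y)=\tr\sigma T_x=1-\tau H(x,x)\in[1-g(x),1].
\]
These two facts give (iii).

Finally, $\tr(S_x-S_y)(\ln S_x-\ln S_y)\ge0$ by Klein's inequality. This says that $\tr V(y)G_x+\tr V(x)G_y\le g(x)+g(y)$. By \eqref{eq:sandwich}, $2\tau K(x,y)\le g(x)+g(y)$, which gives the first claim of (iv). Multiplying it by $K(x,y)$ and averaging gives $\|K\|_2^2\le2k\,\E[g\rho]\le2k\bar g$.
\end{proof}

To prove Theorem \ref{thm:main}, it now suffices to show
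\begin{equation}\label{eq:goal}
\E_s\max_\alpha F(B_{s,\alpha})\le\Lambda+\Gamma'\sqrt{\bar g/k}+\Gamma'^2/k
\end{equation}
for some $\Gamma'\ge1$ of the order claimed for $\Gamma$. Indeed, since $\bar g\le\Lambda+2/k$, the right-hand side is at most $(\sqrt\Lambda+2\Gamma'/\sqrt k)^2$.

\subsection{Mosaics of High Transversal Strength}

We use two known moment inequalities, in which $\|\cdot\|_p$ is the $L^p$ norm of a random variable and $p>2$. For independent centered $\xi_i$ (see \cite[(3.1)]{GLZ}),
\begin{equation}\label{eq:bern}
\Bigl\|\sum_i\xi_i\Bigr\|_p=O\Bigl(\sqrt p\,\Bigl(\sum_i\E\xi_i^2\Bigr)^{1/2}+p\max_i\|\xi_i\|_\infty\Bigr).
\end{equation}
Next, let all $X_i$ and $X'_j$ be independent, and let $h_{ij}(X_i,X'_j)$ have mean zero in each variable when the other is fixed. Then \cite[Proposition 2.4]{GLZ} gives
\begin{equation}\label{eq:glz}
\Bigl\|\sum_{i,j}h_{ij}(X_i,X'_j)\Bigr\|_p=O\bigl(p\,b_0+p^{3/2}b_1+p^2b_2\bigr).
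\end{equation}
Here $b_0^2$ is an upper bound for $\sum_{i,j}\E h_{ij}^2$. The number $b_1^2$ is an upper bound for all the sums $\sum_j\E h_{ij}(x,X'_j)^2$ and $\sum_i\E h_{ij}(X_i,y)^2$, and $b_2$ is an upper bound for all $|h_{ij}|$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Fix $s_1$ and $\alpha$, and let $X_1,\dots,X_k$ be the points of the block. Put
\[
\Delta_\alpha=F(B_{s,\alpha})-\E[F(B_{s,\alpha})\mid s_1].
\]
The conditional mean does not depend on $\alpha$, and its mean over $s_1$ is $\Lambda$ by Lemma \ref{lem:major}(ii). Since $p$ is even, $|\Delta_\alpha|^p$ is a sum of functions of at most $2p$ of the $X_i$. In computing $\|\Delta_\alpha\|_p$ we may therefore assume that all $X_i$ are independent.

For $i\ne j$, $x\in\X_i$ and $y\in\X_j$ let
\begin{align*}
K_{ij}(x,y)&=K(x,y)-\E K(x,X_j)-\E K(X_i,y)+\E K(X_i,X_j),\\
\rho'(x)&=\frac1k\sum_{j\ne i}\E K(x,X_j),\\
h(x)&=g(x)+\frac{1+\tau}kK(x,x)-2(1+\tau)(1-\rho'(x)).
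\end{align*}
Then
\begin{equation}\label{eq:hoeff}
\Delta_\alpha=\frac1k\sum_i\bigl(h(X_i)-\E h(X_i)\bigr)+\frac{1+\tau}{k^2}\sum_{i\ne j}K_{ij}(X_i,X_j).
\end{equation}

We have $0\le\rho'\le\rho\le1$. By Lemma \ref{lem:major}(iv), $\rho(x)-\rho'(x)=\frac1k\E K(x,X_i)\le g(x)+\E g(X_i)$, so $\|1-\rho'\|_1\le3\bar g$. It follows that $\|h\|_\infty=O(L)$ and $\|h\|_1=O(\bar g)$. Thus $\sum_i\E h(X_i)^2=O(kL\bar g)$. By \eqref{eq:bern}, the first term of \eqref{eq:hoeff} has $L^p$ norm $O(\sqrt{pL\bar g/k}+pL/k)$.

For a uniformly random subset $J$ of $\{1,\dots,k\}$ we have $\sum_{i\ne j}K_{ij}=4\,\E_J\sum_{i\in J,\,j\notin J}K_{ij}$. For each $J$, the inner sum is of the form \eqref{eq:glz}. We may take $b_2=4k$ and $b_0^2=2k^3\bar g\ge k^2\|K\|_2^2$. For $b_1$, note that $K_{ij}(x,X_j)$ is the centered version of a difference of two nonnegative variables, $K(x,X_j)$ and $\E[K(X_i,X_j)\mid X_j]$. Therefore
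\[
\sum_{j\ne i}\E K_{ij}(x,X_j)^2\le\sum_{j\ne i}\bigl(\E K(x,X_j)^2+\E K(X_i,X_j)^2\bigr)\le2k\max_{x'}\E_yK(x',y)^2\le4k^2,
\]
where the last step uses $K\le2k$ and $\rho\le1$. By symmetry we may take $b_1=2k$. So the second term of \eqref{eq:hoeff} has $L^p$ norm $O(p\sqrt{\bar g/k}+p^2/k)$.

Altogether, for every $s_1$,
\[
\E\bigl[\max_\alpha|\Delta_\alpha|\bigm|s_1\bigr]\le a^{1/p}\max_\alpha\|\Delta_\alpha\|_p=O(a^{1/p})\Bigl((p+L)\sqrt{\bar g/k}+\frac{(p+L)^2}k\Bigr).
\]
Averaging over $s_1$ proves \eqref{eq:goal} with $\Gamma'=O(a^{1/p}(p+\ln a))$.
\end{proof}

\subsection{The Affine Mosaic}

Now $\X=\F_2^n$ with $n\ge2$. Let $u_1,u_2,\dots$ be independent and uniform in $\X$, and write $u_\epsilon=\sum_i\epsilon_iu_i$ for $\epsilon\in\F_2^j$. For a function $h$ on $\X$ and a kernel $K$ on $\X^2$, define
\[
P_jh(x)=2^{-j}\sum_\epsilon h(x+u_\epsilon),\qquad
Q_jK(x,y)=4^{-j}\sum_{\epsilon,\epsilon'}K(x+u_\epsilon,y+u_{\epsilon'}).
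\]
We measure kernels in the norm
\[
\|K\|_*=\E_z\max_x|K(x,x+z)|,
\]
where $z$ is uniform in $\X$. Thus the position is worst-case and the difference is random.

The first lemma is a form of the potential argument of Jaber, Kumar and Zuckerman \cite{JKZ}.

\begin{lemma}\label{lem:lin}
For every real function $h$,
\begin{equation}\label{eq:lin1}
\E\|P_jh\|_\infty\le2\|h\|_1+n2^{-j}\|h\|_\infty .
\end{equation}
If $h$ has mean zero, then also
\begin{equation}\label{eq:lin2}
\E\max_xP_jh(x)\le2\sqrt{n2^{-j}}\,\|h\|_2+n2^{-j}\|h\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Assume $h\ne0$. For $t>0$ let $\Phi_j=\E_x\exp(t2^jP_jh(x))$. The points $x$ and $x+u_{j+1}$ are independent and uniform, so $\E[\Phi_{j+1}\mid u_1,\dots,u_j]=\Phi_j^2$. By Jensen's inequality and induction, $\E\ln\Phi_j\le2^j\ln\Phi_0$. Since $\ln\Phi_j\ge t2^j\max_xP_jh(x)-n$, we obtain
\[
\E\max_xP_jh(x)\le\frac n{t2^j}+\frac1t\ln\E_xe^{th(x)} .
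\]
For \eqref{eq:lin1}, apply this to $|h|$ with $t=1/\|h\|_\infty$, and use $e^y\le1+2y$ on $[0,1]$. For \eqref{eq:lin2}, take $1/t=\|h\|_\infty+\|h\|_2\sqrt{2^j/n}$, and use $e^y\le1+y+y^2$ on $[-1,1]$.
\end{proof}

\begin{lemma}\label{lem:slice}
For every real kernel $K$, we have $\E\|Q_jK\|_*\le2\|K\|_1+n2^{-j}\|K\|_*$.
\end{lemma}

\begin{proof}
Let $K^z(x)=K(x,x+z)$. Then $Q_jK(x,x+z)=2^{-j}\sum_\epsilon P_j(K^{z+u_\epsilon})(x)$. For fixed $u_1,\dots,u_j$, each $z+u_\epsilon$ is uniform. Hence $\|Q_jK\|_*\le\E_z\|P_jK^z\|_\infty$. Now apply \eqref{eq:lin1} to each $K^z$.
\end{proof}

Lemma \ref{lem:slice} gains a factor $2^{-j}$, although $Q_j$ averages $4^j$ values. The next lemma gains $4^{-j}$ for kernels with small row means, at the price of a larger constant. Its second half counts tuples by linear dependence, as is usual for random linear codes (cf.\ \cite{PB}).

\begin{lemma}\label{lem:sparse}
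Let $M>0$, and let $K$ be symmetric with $0\le K\le M$ and all row means at most $1$. Then
\[
\E\|Q_jK\|_*\le3\cdot32^{\sqrt n}\bigl(\|K\|_1+2^{-j}+4^{-j}M\bigr).
\]
\end{lemma}

\begin{proof}
Call $z$ heavy if $\E_xK(x,x+z)>2^{-j}M$. Write $K=K'+K''$, where $K'$ is the restriction of $K$ to the pairs with $x+y$ heavy. By Markov's inequality, $\|K'\|_*\le M\Pr[z\text{ heavy}]\le2^j\|K\|_1$. Lemma \ref{lem:slice} gives
\begin{equation}\label{eq:heavy}
\E\|Q_jK'\|_*\le(n+2)\|K\|_1 .
\end{equation}

Let $p=\lceil\sqrt n\rceil$, and let $x,y$ be uniform and independent of each other and of the $u_i$. Bounding the maximum by a sum of $p$-th powers gives
\begin{equation}\label{eq:moment}
\E\|Q_jK''\|_*\le2^{\sqrt n}\bigl(\E[Q_jK''(x,y)^p]\bigr)^{1/p}.
\end{equation}
Let $X:\F_2^{j+2}\to\X$ be the uniformly random linear map which sends the standard basis to $x,y,u_1,\dots,u_j$. Choose $w_1,\dots,w_p$ from $\{(1,0)\}\times\F_2^j$ and $w'_1,\dots,w'_p$ from $\{(0,1)\}\times\F_2^j$, uniformly and independently. Then
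\[
\E[Q_jK''(x,y)^p]=\E\prod_{i=1}^pK''(Xw_i,Xw'_i).
\]
Condition on the first $i-1$ pairs and on the restriction of $X$ to their span $\Omega$. This determines the first $i-1$ factors, and $|\Omega|\le4^{p-1}\le4^{\sqrt n}$. There are four cases for the $i$-th factor.
\begin{itemize}
\item Both $w_i$ and $w'_i$ lie in $\Omega$. This has probability at most $4^{-j}|\Omega|^2$, and the factor is at most $M$.
\item Exactly one lies in $\Omega$. This has probability at most $2\cdot2^{-j}|\Omega|$. The image of the other is uniform, so the factor has mean at most $1$.
\item Neither lies in $\Omega$, but their sum does. This has probability at most $2^{-j}|\Omega|$. Then $Xw_i$ is uniform and $Xw_i+Xw'_i$ is fixed, so the factor has mean at most $2^{-j}M$ by the definition of $K''$.
\item They are linearly independent modulo $\Omega$. Then their images are independent and uniform, and the factor has mean at most $\|K\|_1$.
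\end{itemize}
So every factor has conditional mean at most $\|K\|_1+2\cdot16^{\sqrt n}(2^{-j}+4^{-j}M)$, and the $p$-th moment is at most the $p$-th power of this number. Insert this in \eqref{eq:moment}, add \eqref{eq:heavy}, and use $n+2\le32^{\sqrt n}$.
\end{proof}

For a symmetric kernel $K$ with row means $\rho$ and mean $\mu$, put $\delta(z)=\E_xK(x,x+z)$ and
\begin{equation}\label{eq:circ}
K^\circ(x,y)=K(x,y)-\rho(x)-\rho(y)-\delta(x+y)+2\mu .
\end{equation}
Each of $\|\rho\|_\infty$, $\|\delta\|_1$ and $|\mu|$ is at most $\|K\|_*$, so
\begin{equation}\label{eq:six}
\|K^\circ\|_*\le6\|K\|_* .
\end{equation}
Expand $K$ in the characters $(-1)^{\xi\cdot x+\zeta\cdot y}$. The map $K\mapsto K^\circ$ deletes the terms with $\xi=0$, $\zeta=0$ or $\xi=\zeta$. Over $\F_2$, the remaining terms are exactly those with $\xi$ and $\zeta$ linearly independent. The operator $Q_j$ keeps the terms with $\xi$ and $\zeta$ orthogonal to $u_1,\dots,u_j$. Hence the two operations commute, and by Parseval's identity
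\begin{equation}\label{eq:pars}
\E\|Q_jK^\circ\|_2^2=4^{-j}\|K^\circ\|_2^2\le4^{-j}\|K\|_2^2 .
\end{equation}

\begin{proposition}\label{prop:quad}
Let $K\ge0$ be symmetric with all row means at most $1$. For $0\le j\le n$,
\[
\E\|Q_jK^\circ\|_*\le2^{O(\sqrt{n\ln n})}\,2^{-j}\bigl(\|K\|_2+1+2^{-j}\|K\|_\infty\bigr).
\]
\end{proposition}

\begin{proof}
For a symmetric kernel $H$ let $\eta_i(H)=2^i\,\E\|Q_iH^\circ\|_*$. Condition on $u_1,\dots,u_i$, and apply Lemma \ref{lem:slice} to $Q_iH^\circ$ with the next $d$ vectors. By \eqref{eq:pars},
\[
\eta_{i+d}(H)\le2^{i+d+1}\,\E\|Q_iH^\circ\|_2+n\,\eta_i(H)\le2^{d+1}\|H\|_2+n\,\eta_i(H).
\]
Let $d_0=\lceil\sqrt{n\ln n}\rceil$ and $T=\lceil n/d_0\rceil$. From any $i\le j$ we reach $j$ in at most $T$ steps of length at most $d_0$. Therefore
\begin{equation}\label{eq:scales}
\eta_j(H)\le n^T\bigl(\eta_i(H)+2^{d_0+1}\|H\|_2\bigr)\qquad(0\le i\le j).
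\end{equation}

We now split $K$ according to the size of its values, and start \eqref{eq:scales} at a different scale for each part. Let $M_0=\|K\|_2+1+2^{-j}\|K\|_\infty$, so that $K\le2^jM_0$. Let $K_0$ be the restriction of $K$ to $\{K\le M_0\}$. For $1\le i\le j$, let $K_i$ be its restriction to $\{2^{i-1}M_0<K\le2^iM_0\}$. Then $K=\sum_{i=0}^jK_i$, and each $K_i$ is symmetric with row means at most $1$.

For $i\ge1$ we have $K_i\le K^2/(2^{i-1}M_0)$, so $\|K_i\|_1\le2^{1-i}M_0$. This bound also holds for $i=0$. By \eqref{eq:six} and Lemma \ref{lem:sparse} at scale $i$ with $M=2^iM_0$,
\[
\eta_i(K_i)\le18\cdot32^{\sqrt n}(2M_0+1+M_0)\le72\cdot32^{\sqrt n}M_0 .
\]
Applying \eqref{eq:scales} to each $K_i$ and summing gives
\[
\eta_j(K)\le(n+1)\,n^T\bigl(72\cdot32^{\sqrt n}+2^{d_0+1}\bigr)M_0=2^{O(\sqrt{n\ln n})}M_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
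Let $g$, $K$, $\rho$ and $F$ be as in Lemma \ref{lem:major}. Put $\beta=(1+\tau)(1-1/k)\le2$ and
\begin{align*}
h(x)&=g(x)+\frac{1+\tau}kK(x,x)-2\beta(1-\rho(x)),\\
\Psi(x)&=\frac1{k(k-1)}\sum_{\epsilon\ne\epsilon'\in\F_2^\ell}K^\circ(x+u_\epsilon,x+u_{\epsilon'}).
\end{align*}
The vectors $u_1,\dots,u_\ell$ are linearly independent with probability at least $1-2^{\ell-n}\ge\frac12$. Given this event, their span $U$ is distributed like the kernel of the hash map, and the blocks are the cosets of $U$. By \eqref{eq:circ},
\[
F(x+U)=P_\ell h(x)+\beta\Psi(x)+c(U),
\]
where $c(U)$ does not depend on $x$. Hence $\max_xF(x+U)-\E_xF(x+U)$ is at most
\[
\max_xP_\ell(h-\E h)(x)+2\beta\|\Psi\|_\infty .
\]
This expression is nonnegative for all $u_1,\dots,u_\ell$, so removing the conditioning costs at most a factor $2$. With Lemma \ref{lem:major}(ii) we get
\begin{equation}\label{eq:osc}
\E_s\max_\alpha F(B_{s,\alpha})\le\Lambda+2\,\E\max_xP_\ell(h-\E h)(x)+8\,\E\|\Psi\|_\infty .
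\end{equation}

By Lemma \ref{lem:major}, $\|h\|_\infty=O(n)$ and $\|h\|_1=O(\bar g)$, so $\|h\|_2^2=O(n\bar g)$. By \eqref{eq:lin2}, the second term of \eqref{eq:osc} is $O(n\sqrt{\bar g/k}+n^2/k)$.

For the last term, let $e_1,\dots,e_\ell$ be the standard basis of $\F_2^\ell$. For $\phi\in GL_\ell(\F_2)$, the vectors $u_i^\phi=u_{\phi e_i}$ are again independent and uniform. Let $Q^\phi_{\ell-1}$ be formed from the first $\ell-1$ of them. Choose $\phi$, a vector $\gamma\in\F_2^\ell$, and vectors $\epsilon,\epsilon'$ in the span of $e_1,\dots,e_{\ell-1}$, all uniformly and independently. Then $(\gamma+\phi\epsilon,\ \gamma+\phi(e_\ell+\epsilon'))$ is a uniform pair of distinct elements of $\F_2^\ell$. Consequently
\[
\Psi(x)=\E_{\phi,\gamma}\,Q^\phi_{\ell-1}K^\circ\bigl(x+u_\gamma,\ x+u_\gamma+u^\phi_\ell\bigr).
\]
For each $\phi$, the vector $u^\phi_\ell$ is uniform and independent of $Q_{\ell-1}^\phi$. Thus $\E\|\Psi\|_\infty\le\E\|Q_{\ell-1}K^\circ\|_*$. Proposition \ref{prop:quad} with $\|K\|_2^2\le2k\bar g$ and $\|K\|_\infty\le2k$ now gives
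\[
\E\|\Psi\|_\infty\le2^{O(\sqrt{n\ln n})}\,\frac2k\bigl(\sqrt{2k\bar g}+5\bigr).
\]
So \eqref{eq:osc} implies \eqref{eq:goal} with $\Gamma'=2^{O(\sqrt{n\ln n})}$.
\end{proof}

\subsection{Optimality}

In this subsection $f$ is any security function with block size $k$, with any number of seeds, and $\Lambda$ is defined through \eqref{eq:theta}. Let $\perp$ be an erasure symbol. Suppose the eavesdropper sees $x$ with probability $\epsilon$ and $\perp$ otherwise. Then $\Ldep=\Lambda=\epsilon\ln a$ for every $f$. With $a$ and $\epsilon$ fixed and $k\to\infty$, this shows that the coefficient of $\sqrt\Lambda$ in Theorem \ref{thm:main} cannot be lowered. The second term is needed as well.

\begin{theorem}\label{thm:lower}
Let $k\ge\ln a\ge20$. For every security function with block size $k$ and $a$ messages there is a classical channel $V$ with
\[
\sqrt{\Ldep}\ge\sqrt\Lambda+\frac{\ln a}{18\sqrt k}.
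\]
Consequently, in this range,
\[
\inf_f\ \sup_V\ \bigl(\sqrt{\Ldep}-\sqrt\Lambda\bigr)=\Theta\Bigl(\frac{\ln a}{\sqrt k}\Bigr),
\]
and every mosaic of BIBDs of transversal strength at least $2\ln a+8$ attains this order.
\end{theorem}

\begin{proof}
Write $L_0=\ln a$. Let $T\subset\X$ contain each point independently with probability $\epsilon=L_0/(640k)$. Let $V$ output $x$ if $x\in T$ and $\perp$ otherwise, and put $\pi=|T|/v$. In the sum defining $\Lambda$, a point of $T$ contributes $\ln(1-\theta+\theta v)=L_0$. Any other point contributes $\ln(1-\theta+\theta/(1-\pi))\le\theta\pi/(1-\pi)$. So $\Lambda\le\pi(L_0+\theta)\le2\pi L_0$, and
\[
\E_T\Lambda\le\frac{L_0^2}{320k}.
\]

Fix a seed $s$, and let $j=\lceil L_0/20\rceil\le L_0/10$. The numbers $|B_{s,\alpha}\cap T|$, $\alpha\in\A$, are independent. Each equals $j$ with probability
\[
\binom kj\epsilon^j(1-\epsilon)^{k-j}\ge\Bigl(\frac{k\epsilon}j\Bigr)^je^{-2k\epsilon}\ge64^{-L_0/10}e^{-L_0/320}\ge a^{-0.42}.
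\]
The number $J$ of messages for which this happens is binomial with mean at least $a^{0.58}\ge2\sqrt a\ge8$. By Chebyshev's inequality, $J\ge\sqrt a$ with probability at least $\frac12$. If $A$ is uniform on these $J$ messages, the eavesdropper learns $A$ with probability $j/k$ and sees $\perp$ otherwise. Then $\chi(A;Z_s)=\frac jk\ln J$. Averaging over $T$ and $s$ gives
\[
\E_T\Ldep\ge\frac12\cdot\frac{L_0}{20k}\cdot\frac{L_0}2=\frac{L_0^2}{80k}.
\]
So for some $T$,
\[
\Ldep\ge2\Lambda+\frac{L_0^2}{160k}\ge\Bigl(\sqrt\Lambda+\frac{L_0}{\sqrt{320k}}\Bigr)^2 .
\]
Since $\sqrt{320}<18$, the first claim follows. The matching upper bound is Theorem \ref{thm:main}(a).
\end{proof}

\subsection{Secrecy Rate}

Let $V_0$ be a fixed classical-quantum channel on a finite alphabet $\mathcal Y$. Suppose the eavesdropper receives the codewords of the public code through $V_0^{\otimes N}$. For a distribution $P$ on $\mathcal Y$ and $R>0$ put
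\[
E(P,R)=\sup_{0<t<1}\ \sup_\omega\ t\Bigl(R-\sum_yP(y)\widetilde D_{1/(1-t)}(V_0(y)\|\omega)\Bigr),
\]
where $\omega$ ranges over the states of full rank. Letting $t\to0$ shows that $E(P,R)>0$ whenever $R>\chi(P;V_0)$.

\begin{corollary}\label{cor:rate}
Consider any sequence of public codes of length $N$ with $2^n$ codewords, where $n/N$ is bounded and all codewords of the $N$-th code have the same type $P_N\to P$. Let $1\le\ell<n$ with $(\ell\ln2)/N\to R>\chi(P;V_0)$, and let $\delta>0$. For large $N$, all but a fraction $e^{-N\delta}$ of the surjective linear maps $M:\F_2^n\to\F_2^{n-\ell}$ have the following property. The seedless modular code with security function $x\mapsto Mx$ and eavesdropper states $Z_M(\alpha)$ satisfies
\[
\max_A\chi(A;Z_M)\le e^{-N(E(P,R)-2\delta)} .
\]
It has all $2^{n-\ell}$ messages, and its maximal error probability is at most that of the public code.
\end{corollary}

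\begin{proof}
Let $0<t<1$ and $\beta=1/(1-t)$. By \cite[Theorem 1]{CGHHL}, for $X\ge0$ and $Y>0$,
\[
\tr X(\ln(X+Y)-\ln Y)\le\frac1t\tr\bigl(Y^{-\frac t{2(1+t)}}XY^{-\frac t{2(1+t)}}\bigr)^{1+t}.
\]
Since $Y_x\le\sigma+V(x)/k$, this gives
\[
\Lambda\le\frac{k^{-t}}t\exp\bigl(t\widetilde D_{1+t}(\rho_{XZ}\|\rho_X\otimes\sigma)\bigr),\qquad\rho_{XZ}=\frac1v\sum_x|x\rangle\langle x|\otimes V(x).
\]
The sandwiched conditional entropies satisfy $\widetilde H^\uparrow_\beta\le\widetilde H^\downarrow_{2-1/\beta}$ \cite[Corollary 4]{TBH}. As $\rho_X$ is uniform, this says that $\widetilde D_{1+t}(\rho_{XZ}\|\rho_X\otimes\sigma)\le\widetilde D_\beta(\rho_{XZ}\|\rho_X\otimes\omega')$ for every state $\omega'$. For $\omega'=\omega^{\otimes N}$, the right-hand side is $N\sum_yP_N(y)\widetilde D_\beta(V_0(y)\|\omega)$. Hence $\Lambda\le e^{-N(E(P,R)-o(1))}$.

In Theorem \ref{thm:main}(b) we have $\Gamma^2/k=e^{-N(R-o(1))}$, and $E(P,R)\le R$. So $\Ldep\le e^{-N(E(P,R)-\delta)}$ for large $N$. The shift $b$ in Example \ref{ex:aff} only permutes the messages. Markov's inequality completes the proof.
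\end{proof}

Thus every rate below that of the public code minus $\chi(P;V_0)$ is reached without transmitting a seed and without expurgation. The matrix is drawn once, and its distribution depends on the channel and the code only through $n$ and $\ell$.

\section{Further Remarks}

Theorem \ref{thm:main} does not extend to all mosaics of BIBDs with a small $\Gamma$. The obstruction is a Kakeya set, that is, a set which contains a line in every direction. Such sets also underlie the work of Dhar and Dvir \cite{DD} on linear hashing.

\begin{example}\label{ex:plane}
Let $k=2^\ell$ and $\X=\F_k^2$. Take any mosaic of BIBDs in which the blocks of each seed form a parallel class of lines. The example of \cite[Section 4]{BCW} is of this kind when $\X=\F_{k^2}$ and $\mathcal V$ is the subfield $\F_k$. Let the eavesdropper see the single bit $\operatorname{Tr}(x_1x_2)$, where $\operatorname{Tr}:\F_k\to\F_2$ is the field trace. Then $\frac1v\sum_xe^{D_2(V(x)\|\sigma)}=2$ and $\theta=1/(k+1)$, so $\Lambda\le\ln C\le1/k$.

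On the line $x_2=mx_1+b$, the bit equals $\operatorname{Tr}((\sqrt m+b)x_1)$. On the line $x_1=b$, it equals $\operatorname{Tr}(bx_2)$. In each parallel class, the bit therefore vanishes on exactly one line and is uniform on all others. So for every seed, the channel from the message to the eavesdropper is a Z-channel with crossover probability $\frac12$. Its capacity is $\ln\frac54$. Hence $\Ldep=\ln\frac54$ for all $k$, and \eqref{eq:intro} would require $\Gamma$ of order $\sqrt k$.
\end{example}

The stronger guarantee uses longer seeds than the mosaics of \cite{WB}. Example \ref{ex:poly} needs $O(\ln a\ln v)$ seed bits to reach the optimal order of $\Gamma$. By Theorem \ref{thm:main}(a), $O(p\ln v)$ bits already give $\Gamma=v^{o(1)}$ when $p\to\infty$ slowly. We have not determined the shortest seed compatible with the optimal order. We also do not know whether the affine mosaic satisfies Theorem \ref{thm:main} with $\Gamma$ polynomial in $n$.

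\end{document}
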